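# Count-Min: Optimal Estimation for Every Count Vector, with Regret Independent of Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

The best way to estimate a count from a Count-Min sketch depends on the unknown distribution of the counter errors. Ting (2018) showed that an estimator fitted to the sketch itself converges to the Bayes estimator that knows this distribution. That guarantee has no rate, and it requires random counts, a fixed depth, a convergent load and log-concave errors.

We give a finite sample guarantee with none of these requirements. For every count vector, prior and bounded loss, and every depth $r$ up to the width $k$, one estimator competes with all rules for combining an item's counters. Its regret against a rule is $O((1+\omega)/\sqrt k)$, where $\omega$ measures how much the rule's loss oscillates. For bowl-shaped losses, every monotone rule has $\omega\le2$, including the Bayes rule for log-concave errors. The rate $k^{-1/2}$ is optimal at each fixed depth. We also obtain confidence intervals that compete in length with those built on any monotone translation equivariant statistic.

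The main idea is that a nearly optimal rule gains little from deleting one counter and duplicating another. This forces its influence function to be nearly flat, which removes the depth from the bound.

## 1 Introduction

The Count-Min sketch [6] stores an item's count in $r$ noisy counters. Their minimum is a good estimate on some data, while a debiased mean or quantile is far better on others. Ting [14] proposed learning the noise distribution from the remaining counters. His optimality theorem concerns the Bayes estimator computed from a log-concave estimate of that distribution. It converges in probability to the true Bayes estimator as the width grows, provided the depth is fixed and the errors approach a log-concave compound Poisson law with finite entropy.

This leaves two gaps. The heavy tailed data for which the sketch is most useful do not have log-concave errors. Also, a limit theorem for one distribution does not say how wide a sketch must be, or how that width depends on the data and the depth.

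We close both gaps with an oracle inequality, Theorem 3, which has the following consequences.

- For bowl-shaped losses, width $\max\{r,C/\gamma^2\}$ suffices to come within $\gamma$ of the best monotone rule on every count vector. Here $C$ is an absolute constant.
- For the same losses, the estimator is within $C/\sqrt k$ of the log-concave Bayes estimator used as the benchmark in [14].
- For every bounded loss, it converges to the Bayes estimator without log-concavity or an entropy condition.

Sections 2 and 3 give the setting and earlier work. Section 4 defines the estimator, Section 5 proves its guarantees, and Section 6 gives lower bounds. The main technical lemma is proved in the appendix. Throughout, $C$ denotes an absolute constant that may change between lines.

## 2 Count-Min

A sketch has $r$ rows of $k$ counters. In row $a$, item $y$ adds its count $n_y\in\mathbb N=\{0,1,\dots\}$ to counter $h^{(a)}(y)$. As in [14], all hash values are independent and uniform.

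Fix a queried item $x$. The other counts form the *background*, an arbitrary fixed finite list. The count $n_x$ is drawn from a prior $\pi$ on $\mathbb N$, independently of the hashes. Rotate each row so that $x$ lies in column $k$. The counters are then

$$V_{a,i}=n_x1(i=k)+\epsilon_{a,i},$$

where $\epsilon$ is the sketch of the background. The rows of $\epsilon$ are independent. Within a row, the entries are exchangeable but dependent, with a common distribution $F$. An *estimator* is any function of $V$, possibly randomized.

| Symbol | Definition |
|---|---|
| $r,k$ | Depth and width |
| $F$ | Distribution of one error |
| $\pi,L$ | Prior and loss |
| $\ell_\delta$ | Loss of rule $\delta$ as a function of the errors |
| $R,R_A$ | Risk, and empirical risk on columns $A$ |
| $\omega$ | Roughness |

### 2.1 Rules and risk

Fix a loss $L:\mathbb R\times\mathbb N\to[0,1]$. A *rule* is a symmetric function $\delta:\mathbb N^r\to\mathbb R$ of the item's counters. Put

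$$\ell_\delta(e)=\sum_\theta\pi(\theta)L(\delta(e+\theta\mathbf 1),\theta),\qquad R(\delta)=\int\ell_\delta\,dF^r.$$

Thus $R(\delta)$ is the exact expected loss of $\delta(V_{\cdot,k})$. The infimum of $R$ is the Bayes risk of an oracle that sees these $r$ counters and knows $F$.

### 2.2 Roughness

Order vectors coordinatewise. The *roughness* of a rule is

$$\omega(\delta)=\sup_{e_0\le e_1\le\dots\le e_p}\ \sum_{j=1}^p|\ell_\delta(e_j)-\ell_\delta(e_{j-1})|.$$

It does not depend on the background.

A rule is *monotone* if raising a counter never lowers the estimate. Examples are the minimum, mean, quantiles and trimmed means, with any constant bias correction or truncation at zero. A loss is *bowl-shaped* if $L(t,\theta)$ is nonincreasing in $t$ for $t\le\theta$ and nondecreasing for $t\ge\theta$.

**Lemma 1.** *For a bowl-shaped loss, every monotone rule has $\omega\le2$.*

*Proof.* For fixed $\theta$, the estimate is nondecreasing along a chain. Its loss therefore falls by at most one and then rises by at most one. Average over $\theta$. ∎

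Write $R_{\rm mon}$ for the infimum of $R$ over monotone rules. Requiring symmetry costs nothing here. Given an asymmetric monotone function, sort its values on the $r!$ permutations of the input. This produces $r!$ symmetric monotone rules whose average risk equals the original risk.

## 3 Existing work

### 3.1 Estimation from sketches

The closest result is Ting's theorem [14]. The idea of calibrating an estimator on counters that do not contain the item comes from that paper and from earlier debiasing methods such as [10].

Cai, Mitzenmacher and Adams [3] and Dolera, Favaro and Peluchetti [7] derive estimators under nonparametric priors on the stream. Beraha, Favaro and Sesia [2] prove optimality among linear estimators for one hash function under a normalized random measure prior. Chen et al. [5] estimate query errors from the counters. Sesia and Favaro [13] obtain finite sample coverage by conformal inference. To our knowledge, none of these works bounds regret against the best nonlinear rule uniformly over count vectors.

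### 3.2 Uniform convergence

For $r\ge2$, monotone sets have infinite VC dimension. Product structure nevertheless permits uniform estimation. The bound for product distributions in Holzman, Moran and Shlimovich [9], who also describe its precursors, gives error $O(r/\sqrt k)$ from $k$ independent samples. Minsker and Yao [12] treat U-processes of growing order, with explicit bounds for classes that have polynomial covering numbers. Our counters are dependent, our classes are larger than those of [12], and our bound has no factor depending on $r$.

We borrow coordinatewise replacement, as used in [9], Hoeffding's projection and averaging arguments [8], localization by excess risk [1], and standard hold-out selection. Dependence within a row is handled by an inequality of Carlen, Lieb and Loss [4].

## 4 Our method

We estimate risks directly, without fitting a density. For a set $A$ of columns, define

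$$R_A(\delta)=\frac1{|A|^r}\sum_{i_1,\dots,i_r\in A}\ell_\delta(\epsilon_{1,i_1},\dots,\epsilon_{r,i_r}),\qquad M_A(\delta)=\frac1{|A|}\sum_{i\in A}\ell_\delta(\epsilon_{\cdot,i}).$$

Both are observable if $k\notin A$. Permuting the entries in $A$ separately in each row preserves the law of $\epsilon$. Hence any rule $\hat\delta$ determined by the columns outside $A$ satisfies

$$\mathbb E\,\ell_{\hat\delta}(\epsilon_{\cdot,i})=\mathbb E M_A(\hat\delta)=\mathbb E R_A(\hat\delta)\qquad(i\in A).\tag{1}$$

> **Algorithm 1** (for $k\ge3$)
>
> 1. Let $m=\lfloor k/3\rfloor$. Let $A_1$ be the first $m$ columns, $A_2$ the next $m$, and $A_3$ the rest.
> 2. For each $s\in\{1,2,4,\dots\}$ with $s\le k$, choose $\delta_s$ minimizing $R_{A_1}$ to within $1/k$ over $\mathcal D_s=\{\delta:\omega(\delta)\le s\}$.
> 3. Choose $\hat s$ minimizing $M_{A_2}(\delta_s)+s/\sqrt k$.
> 4. Return $\hat n_x=\delta_{\hat s}(V_{\cdot,k})$.

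### 4.1 Accuracy of the empirical risk

For $p\le r$ and $j\le r-1$, let $\tau_{p,j}$ delete the $p$th smallest entry of a vector, duplicate the $j$th smallest remaining entry, and sort the result. Call a family of rules *closed* if it contains every $\delta\circ\tau_{p,j}$ whenever it contains $\delta$.

The map $\tau_{p,j}$ is monotone and commutes with adding a constant. So $\ell_{\delta\circ\tau_{p,j}}=\ell_\delta\circ\tau_{p,j}$, and each $\mathcal D_s$ is closed.

**Lemma 2.** *Let $k\ge3$, $r\le k$ and $|A|\ge k/5$. There is a random variable $Z_A\ge0$ with $\mathbb EZ_A\le C/\sqrt k$ for which the following holds almost surely. For every prior, loss, $s\ge1$, closed family $\mathcal D\subseteq\mathcal D_s$ and $\delta\in\mathcal D$,*

$$|R_A(\delta)-R(\delta)|\le\tfrac12\Big(R(\delta)-\inf_{\mathcal D}R\Big)+sZ_A.$$

*Proof.* See Appendix A. ∎

The lemma implies $\inf_{\mathcal D}R_A\le\inf_{\mathcal D}R+sZ_A$. Applying it again to a rule $\hat\delta$ that minimizes $R_A$ over $\mathcal D$ to within $\gamma$ gives

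$$R(\hat\delta)-\inf_{\mathcal D}R\le4sZ_A+2\gamma.\tag{2}$$

## 5 Optimal estimation

**Theorem 3.** *There is an absolute constant $C$ such that for all $k\ge3$, $1\le r\le k$, and every background, prior and loss with values in $[0,1]$, Algorithm 1 satisfies*

$$\mathbb EL(\hat n_x,n_x)\le\inf_\delta\left\{R(\delta)+\frac{C(1+\omega(\delta))}{\sqrt k}\right\}.$$

*In particular, $\mathbb EL(\hat n_x,n_x)\le R_{\rm mon}+3C/\sqrt k$ for every bowl-shaped loss.*

*Proof.* Each $A_i$ has at least $k/5$ columns. By (1), Lemma 2 on $A_2$, and (2) on $A_1$,

$$\mathbb EM_{A_2}(\delta_s)=\mathbb ER_{A_2}(\delta_s)\le\inf_{\mathcal D_s}R+Cs/\sqrt k.\tag{3}$$

Let $X_s=M_{A_3}(\delta_s)-M_{A_2}(\delta_s)$. For exchangeable variables $y_i\in[0,1]$ and weights with $\sum c_i=0$,

$$\mathbb E\Big(\sum c_iy_i\Big)^2=\tfrac12\,\mathbb E(y_1-y_2)^2\sum c_i^2.$$

Given the columns in $A_1$, the other columns are exchangeable, so $\mathbb EX_s^2\le1/m$. For every candidate $s$, the definition of $\hat s$ gives

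$$M_{A_3}(\delta_{\hat s})\le M_{A_2}(\delta_s)+\frac s{\sqrt k}+\sum_{s'}\Big(X_{s'}-\frac{s'}{\sqrt k}\Big)_+.$$

Since $(X-a)_+\le X^2/(4a)$, the sum has expectation at most $\sum_{s'}\sqrt k/(4ms')\le C/\sqrt k$. By (1), the left side has expectation $\mathbb EL(\hat n_x,n_x)$.

Given $\delta$ with $\omega(\delta)\le k/2$, apply (3) with the least power of two $s\ge\max\{1,\omega(\delta)\}$. For rougher rules the claimed bound is trivial. The last statement follows from Lemma 1. ∎

### 5.1 Bayesian estimation

For an error mass function $f$ on $\mathbb N$, let

$$p(v)=\sum_\theta\pi(\theta)\prod_af(v_a-\theta).$$

When $p(v)>0$, let $J_v(t)$ be the posterior expected loss of the estimate $t$. Its minimizer $\delta_f(v)$ is the optimal estimator of [14]. That paper assumes the minimizer is *well separated*, meaning that $J_v(t_i)\to J_v(\delta_f(v))$ implies $t_i\to\delta_f(v)$. In particular, it is unique.

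The first corollary supplies a rate. Its proof uses the classical monotone likelihood ratio argument of Karlin and Rubin [11].

**Corollary 4.** *Suppose $f$ is log-concave, $L$ is bowl-shaped, and $J_v$ has a unique minimizer whenever $p(v)>0$. Then $\delta_f$ extends to a monotone rule. For every background, $k\ge3$ and $r\le k$,*

$$\mathbb EL(\hat n_x,n_x)\le\mathbb EL(\delta_f(V_{\cdot,k}),n_x)+C/\sqrt k.$$

*Proof.* Let $v\le v'$ have posteriors $q,q'$. Log-concavity gives $q'(\theta)q(\theta')\le q(\theta)q'(\theta')$ for $\theta<\theta'$. So $\rho=q'/(q+q')$ is nondecreasing on the union of the supports.

Suppose $t'=\delta_f(v')<t=\delta_f(v)$. For $z\in(0,1)$, let $c_z$ be the least $\theta$ with $\rho(\theta)>z$, or $\infty$ if there is none. Let $t_z$ be $c_z$ clipped to $[t',t]$. The bowl shape gives $L(t_z,\theta)\le L(t',\theta)$ when $\rho(\theta)>z$, and $L(t_z,\theta)\le L(t,\theta)$ otherwise. Integrate over $z$, multiply by $q(\theta)+q'(\theta)$, and sum over $\theta$:

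$$\int_0^1(J_v+J_{v'})(t_z)\,dz\le J_v(t)+J_{v'}(t').$$

By uniqueness, the integrand everywhere exceeds the right side. This contradiction shows that $\delta_f$ is monotone where it is defined.

Uniqueness and the bowl shape also force $\delta_f\ge0$. Extend it to every $v$ as the maximum of $0$ and the values $\delta_f(u)$ with $u\le v$ and $p(u)>0$. Now apply Theorem 3. ∎

The second corollary removes log-concavity and allows every bounded loss.

**Corollary 5.** *Fix $r,\pi,L$ and let $k\to\infty$. Let the background be random, independent of $n_x$ and the hashes. Suppose $F$ converges to some mass function $f$ in total variation, in probability. Then the risk of $\hat n_x$ converges to the Bayes risk under $f$. If the minimizers are well separated, then*

$$\hat n_x-\delta_f(V_{\cdot,k})\xrightarrow{p}0.$$

*Proof.* Write $R_f$ for risk under $f$ and $R_f^*$ for its infimum. Setting a nearly optimal rule to zero outside a large box $[0,K]^r$ changes $R_f$ by arbitrarily little. A chain visits at most $rK+1$ distinct points of the box and never reenters it, so the new rule has roughness at most $rK+1$. Theorem 3, applied conditionally on the background, gives $\limsup\mathbb EL(\hat n_x,n_x)\le R_f^*$.

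By (4) in the appendix, the empirical mass function of each row of errors on $A_3$ converges pointwise to $f$ in probability, hence also in total variation. Therefore $\mathbb E\sup_\delta|R_{A_3}(\delta)-R_f(\delta)|\to0$. By (1), the risk of $\hat n_x$ is $\mathbb ER_f(\delta_{\hat s})+o(1)$, so both tend to $R_f^*$.

Now

$$R_f(\delta_{\hat s})-R_f^*=\sum_vp(v)\big[J_v(\delta_{\hat s}(v))-\inf J_v\big].$$

Each term is nonnegative and so tends to zero in probability. Well separation gives $\delta_{\hat s}(v)\to\delta_f(v)$ in probability whenever $p(v)>0$. The law of $V_{\cdot,k}$ converges to $p$ in total variation, which finishes the proof. ∎

The compound Poisson model of [14] is a special case. It has $\mathrm{Poisson}(d)$ items with i.i.d. counts from $g$, where $d/k\to\lambda$. Replacing each collision indicator by a $\mathrm{Poisson}(1/k)$ variable changes $F$ by $O_p(1/k)$ in total variation. The resulting jump intensities $\#\{y:n_y=j\}/k$ converge in probability to $\lambda g(j)$ in $\ell_1$. So $F$ converges to the $\text{Compound-Poisson}(\lambda,g)$ law for every $g$.

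### 5.2 Tight error estimation

The intervals of [14] are tight for a given statistic. We can also optimize the statistic, and no prior is needed.

Let $\mathcal T$ be the monotone rules with the translation property $T(v+c\mathbf 1)=T(v)+c$. For $w\in\mathbb N$, the interval $[T-w,T]$ misses $n_x$ exactly when $T(\epsilon_{\cdot,k})\notin[0,w]$. This corresponds to the bowl-shaped loss $L_w(t,\theta)=1(t-\theta\notin[0,w])$.

Let $w^*(\alpha)$ be the least $w$ for which some $T\in\mathcal T$ has miss probability at most $\alpha$. Let $\hat w$ be the least $w$ for which some $\hat T\in\mathcal T$ has $R_{A_1}(\hat T)\le\alpha$ under $L_w$. Take $\hat T$ to minimize this empirical risk, which has finitely many possible values.

**Theorem 6.** *For every background, $k\ge3$ and $r\le k$, the interval $[\hat T(V_{\cdot,k})-\hat w,\ \hat T(V_{\cdot,k})]$ has coverage at least $1-\alpha-C/\sqrt k$. For $0<t\le\alpha$,*

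$$\mathbb P\big(\hat w>w^*(\alpha-t)\big)\le e^{-\lfloor k/3\rfloor t^2}.$$

*Proof.* The family $\mathcal T$ is closed and has roughness at most two. Lemma 2 holds for all the losses $L_w$ at once. Together with (2), it gives $R_{A_3}(\hat T)\le\alpha+C(Z_{A_1}+Z_{A_3})$ under $L_{\hat w}$. As in (1), the left side has expectation equal to the miss probability.

Next fix $T$ attaining $w^*(\alpha-t)$. The quantity $R_{A_1}(T)$ is the average of $M_{A_1}(T)$ over permutations within rows. Jensen's inequality, Lemma 8 and Hoeffding's lemma give

$$\mathbb Ee^{z(R_{A_1}(T)-R(T))}\le e^{z^2/(4m)}.$$

Taking $z=2mt$ yields $\mathbb P(R_{A_1}(T)>\alpha)\le e^{-mt^2}$. ∎

## 6 Lower bounds

The exponent in Theorem 3 cannot be improved, even for log-concave errors. Nor can the dependence on roughness be dropped.

**Theorem 7.** *Let $\pi$ be uniform on $\{0,1\}$ and $L(t,\theta)=1(t\ne\theta)$. Let $\tilde n$ range over all estimators.*

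*(a) For each fixed $r$, with the supremum over backgrounds whose counts all equal one,*

$$\liminf_{k\to\infty}\sqrt k\ \inf_{\tilde n}\sup\big[\mathbb EL(\tilde n,n_x)-R_{\rm mon}\big]\ge\frac{e^{-r}}{\sqrt{8\pi}}.$$

*(b) For every $r,k$, with the supremum over all backgrounds,*

$$\inf_{\tilde n}\sup\big[\mathbb EL(\tilde n,n_x)-\inf_\delta R(\delta)\big]\ge\tfrac12.$$

*Proof.* (a) Draw the number $d$ of background items from $\mathrm{Poisson}(k)$. Given $d$, the errors have the log-concave $\mathrm{Binomial}(d,1/k)$ mass function $f_d$. We compare how much the oracle and an estimator can gain over the rule $1(\min_av_a\ge1)$.

Changing this rule to zero at $v=\mathbf 1$ preserves monotonicity. The oracle can make the change whenever it helps, so its mean gain is at least

$$\tfrac12\mathbb E\big(f_d(1)^r-f_d(0)^r\big)_+=\tfrac12\mathbb E\Big[f_d(1)^r\Big(1-\big(\tfrac{k-1}d\big)^r\Big)_+\Big].$$

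An estimator sees the whole sketch, with row sum $D=d+n_x$ and query counters $v$. If some $v_a=0$, then $n_x=0$ and there is nothing to gain. Otherwise, row $a$ has multinomial likelihood ratio $kv_a/D$ for $n_x=1$ against $n_x=0$. The Poisson prior contributes $D/k$. The posterior odds are therefore $(k/D)^{r-1}\prod_av_a$, and the greatest possible mean gain is

$$\tfrac12\mathbb E\Big[\Big(1-\big(\tfrac kd\big)^{r-1}\prod_av_a\Big)_+1(\min_av_a\ge1)\ \Big|\ n_x=0\Big].$$

Vectors $v\ne\mathbf 1$ contribute only when $(d/k)^{r-1}>2$, which has probability $o(k^{-1/2})$. The vector $v=\mathbf 1$ has conditional probability $f_d(1)^r$.

For an integer $q\ge0$ and $c\in\{k-1,k\}$, the central limit theorem gives

$$\sqrt k\ \mathbb E\big[f_d(1)^r(1-(c/d)^q)_+\big]\to qe^{-r}/\sqrt{2\pi}.$$

Uniform integrability follows from $(1-(c/d)^q)_+\le q(d-c)_+/c$. The oracle's gain has $q=r$ and the estimator's has $q=r-1$. Subtracting proves (a).

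(b) Take $d$ background counts independent and uniform on $\{1,\dots,K\}$. With probability at least $1-4^d/K$, no two subset sums differ by one. On that event, testing whether $\min_av_a$ is a subset sum recovers $n_x$, so $\inf_\delta R(\delta)=0$.

With probability $1-(1-k^{-r})^d$, some item $y$ shares all its hashes with $x$. Given the hashes and the other counts, the sketch then depends only on $n_y+n_x$. The two possible laws of this sum are at total variation distance $1/K$. Every estimator therefore has conditional error probability at least $(1-1/K)/2$. Let $K\to\infty$ and then $d\to\infty$. ∎

## 7 Discussion

Our guarantees are statistical. Algorithm 1 optimizes over large classes of rules, and its objective has $m^r$ terms. We do not claim the computational efficiency of the likelihood methods in [14].

Theorems 3 and 7 determine the order of the minimax regret against monotone rules at each fixed depth, and also for the worst depth $r\le k$. The constant in the lower bound decreases with $r$, so they leave open whether deeper sketches permit smaller regret. We also do not claim that the linear dependence on roughness is optimal.

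## 8 Conclusion

A Count-Min sketch contains enough information to choose its own estimator, whatever the counts. For bowl-shaped losses, competing with the best monotone rule costs $O(k^{-1/2})$, uniformly in the tails, the load and the depth $r\le k$. This order cannot be improved in general.

## A Proofs

This appendix proves Lemma 2.

Let $Q$ be the quantile function of $F$ and let $\mu$ be Lebesgue measure on $(0,1)$. Given $\epsilon$, draw each $U_{a,i}$ independently and uniformly from the interval $Q^{-1}(\{\epsilon_{a,i}\})$. Then $\epsilon_{a,i}=Q(U_{a,i})$, the rows of $U$ are independent, and each column has law $\mu^r$.

Let $G_a$ be the empirical distribution of $(U_{a,i})_{i\in A}$. For $S\subseteq[r]=\{1,\dots,r\}$, put

$$G_S=\bigotimes_{a\in S}G_a,\qquad H_S=\sum_{a\in S}(G_a-\mu).$$

We write $\nu\varphi$ for $\int\varphi\,d\nu$.

The *influence function* of a symmetric $\varphi:(0,1)^n\to[0,1]$ is

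$$\psi_\varphi(u)=\mu^{n-1}\varphi(u,\cdot)-\mu^n\varphi.$$

It has mean zero. Since $\sum_j\psi_\varphi(u_j)$ is an orthogonal projection of $\varphi$, we have $\|\psi_\varphi\|_2^2\le1/n$.

Let $\mathcal M_n$ be the class of such $\varphi$ that are nondecreasing in each coordinate. Let $\mathcal P_n$ be the class of their influence functions, which are nondecreasing and bounded by one in absolute value.

### A.1 Concentration of the counters

**Lemma 8.** *For nonnegative measurable $g_1,\dots,g_k$,*

$$\mathbb E\prod_ig_i(U_{\cdot,i})\le\prod_i(\mu^rg_i^2)^{1/2}.$$

*Proof.* By [4], the permanent of a $k\times k$ matrix is at most $k!\,k^{-k/2}$ times the product of the Euclidean norms of its columns. Equivalently, a uniform permutation $\sigma$ of $[k]$ satisfies

$$\mathbb E\prod_if_i(\sigma(i))\le\prod_i\big(\mathbb Ef_i(\sigma(i))^2\big)^{1/2}.$$

Generate each background hash as $\sigma_{a,y}^{-1}(1)$, using independent uniform permutations. Column $i$ then depends only on the values $\sigma_{a,y}(i)$ and its own independent randomization. Integrate out that randomization, apply the inequality to one permutation at a time, and finish with Jensen's inequality. ∎

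Let $|S|=n$ and let $I$ be an interval. Put $X=|A|H_S(I)$ and $\nu=n|A||I|$. Lemma 8 gives

$$\mathbb Ee^{zX}\le\exp\{\nu(e^{2z}-1-2z)/2\}\le e^{3\nu z^2}\qquad(|z|\le1).$$

Taking $z=\pm1/\max\{1,\sqrt\nu\}$ shows that

$$\big(\mathbb EH_S(I)^8\big)^{1/8}\le C\big(\sqrt{n|I|/k}+1/k\big).\tag{4}$$

Let $J=\lfloor\log_2(2n)\rfloor$. The *$n$-blocks* are $B_j=(2^{-j-1},2^{-j}]$ for $1\le j<J$, the end block $B_J=(0,2^{-J}]$, and their reflections about $1/2$. They partition $(0,1)$ up to endpoints. Every block has $n|B|\ge1/2$, and the end blocks have $n|B|<1$.

For $\psi\in\mathcal P_n$, monotonicity and the $L_2$ bound give $\psi(u)^2\le1/(n\min\{u,1-u\})$. Using $|\psi|\le1$ on the end blocks, we get on every block

$$\sup_B|\psi|+\operatorname{var}_B\psi\le C(n|B|)^{-1/2}.\tag{5}$$

Here $\operatorname{var}_B$ denotes total variation on $B$. Divide every block into $N$ equal *cells*, and let $\Pi_N$ replace a function by its mean on each cell.

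**Lemma 9.** *Let $|S|=n$, let $B$ be an $n$-block, and put $\sigma=\sqrt{n|B|/k}$. There is a variable $Y_B\ge0$, determined by the rows in $S$, with $\mathbb EY_B^2\le C$, such that for all $N\le k$ and all $g$ of bounded variation,*

$$\Big|\int_B(g-\Pi_Ng)\,dH_S\Big|\le Y_B\sigma N^{-1/4}\operatorname{var}_Bg,$$

$$\Big|\int_B\Pi_Ng\,dH_S\Big|\le Y_B\sigma N^{3/4}\operatorname{avg}_B|g|.$$

*Proof.* Let $t_0$ be the least power of two with $nk|B|t_0\ge1/2$. Then $nk|B|t_0<1$ and $t_0<2/k$. Let $Y$ be the maximum of $|H_S(I)|/(\sigma t^{1/4})$ over dyadic subintervals $I$ of $B$ with relative length $t\ge t_0$. There are $1/t$ of each length, so (4) gives

$$\mathbb EY^8\le C\sum_tt^{-1}t^2\le C.$$

If an interval $I'$ lies inside a dyadic interval $I$ of relative length $t_0$, then

$$|H_S(I')|\le|H_S(I)|+n|I|\le\sigma(Y+1)t_0^{1/4}.$$

Any interval is a disjoint union of at most two such pieces and at most two dyadic intervals of each length. Hence every interval $I\subseteq B$ of length at most $|B|/N$ has

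$$|H_S(I)|\le C\sigma(Y+1)N^{-1/4}.$$

Summing over cells gives the second bound with $Y_B=C(Y+1)$. On a cell $I$, the supremum and the variation of $g-\Pi_Ng$ are at most $\operatorname{var}_Ig$. Integration by parts bounds its integral by $2\operatorname{var}_Ig\cdot\sup_{I'\subseteq I}|H_S(I')|$. Summing gives the first bound. ∎

Let $Y_S=C\sum_BY_B$, so that $\mathbb EY_S\le C\log k$. By (5) and Lemma 9, every $\psi\in\mathcal P_n$ satisfies

$$\Big|\int\psi\,dH_S\Big|\le\frac{Y_S}{\sqrt k},\qquad\Big|\int(\psi-\Pi_N\psi)\,dH_S\Big|\le\frac{Y_S}{N^{1/4}\sqrt k}.\tag{6}$$

### A.2 Linearization

**Lemma 10.** *There is a variable $Z'$ with $\mathbb EZ'\le Ck^{-2/3}\log^4k$ such that every $\varphi\in\mathcal M_r$ satisfies*

$$\Big|(G_{[r]}-\mu^r)\varphi-\int\psi_\varphi\,dH_{[r]}\Big|\le Z'.$$

*Proof.* Take $K\subseteq[r]$ and $\varphi\in\mathcal M_{|K|}$. Replace the factors $\mu$ by the $G_a$, $a\in K$, one at a time in uniformly random order. When the set of unused rows is $S$, with $|S|=n$, the mean change in the next factor is $H_S/n$. By symmetry of $\varphi$,

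$$(G_K-\mu^{|K|})\varphi=\sum_{n=1}^{|K|}\frac1n\operatorname*{avg}_{S\subseteq K,\,|S|=n}\int\Big(\int\psi_z\,dH_S\Big)dG_{K\setminus S}(z).\tag{7}$$

Here $\psi_z\in\mathcal P_n$ is the influence function of $\varphi(z,\cdot)$. By (6), the absolute value of (7) is at most

$$D_K:=k^{-1/2}\sum_n\frac1n\operatorname*{avg}_{S\subseteq K,\,|S|=n}Y_S.$$

This variable depends only on the rows in $K$, and $\mathbb ED_K\le Ck^{-1/2}\log^2k$.

Now take $K=[r]$. If $G_{S^c}$ is replaced by $\mu^{r-n}$ in (7), the sum becomes $\int\psi_\varphi\,dH_{[r]}$. It therefore suffices to bound

$$E_S=\int\Big(\int\psi_z\,dH_S\Big)\,d(G_{S^c}-\mu^{r-n})(z).$$

By (6), the part $\psi_z-\Pi_N\psi_z$ contributes at most $2Y_SN^{-1/4}k^{-1/2}$.

For the other part, let $h_S$ equal $H_S(I)/|I|$ on each cell $I$. It has mean zero, and

$$\int\Pi_N\psi_z\,dH_S=\int\psi_zh_S\,d\mu=\int\varphi(z,u)\,\frac1n\sum_{j=1}^nh_S(u_j)\,d\mu^n(u).$$

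For each $u$, we have $\varphi(\cdot,u)\in\mathcal M_{r-n}$. The weight $n^{-1}\sum_jh_S(u_j)$ has $L_1$ norm at most $\|h_S\|_2/\sqrt n$. Thus, uniformly in $\varphi$,

$$|E_S|\le2Y_SN^{-1/4}k^{-1/2}+D_{S^c}\|h_S\|_2/\sqrt n.$$

There are at most $CN\log k$ cells, each with $nk|I|\ge1/2$. So (4) gives $\mathbb E\|h_S\|_2^2\le CnN(\log k)/k$. Since $D_{S^c}$ and $h_S$ are independent, the bound on $|E_S|$ has expectation at most

$$Ck^{-1/2}\big(N^{-1/4}\log k+\sqrt{N/k}\,\log^{5/2}k\big).$$

Choose $N=\lceil k^{2/3}\rceil$. Average over $S$ and sum with weights $1/n$ to obtain $Z'$. ∎

### A.3 Flatness of nearly optimal rules

The bound (6) on the linear term loses a logarithm, because each block may contribute $k^{-1/2}$. For nearly optimal rules, the next lemma makes these contributions summable.

**Lemma 11.** *Let $\varphi:(0,1)^r\to[0,1]$ be symmetric, let $\Phi\in\mathcal M_r$, and let $\Delta\ge0$. Suppose that*

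1. *$|\varphi(u')-\varphi(u)|\le\Phi(u')-\Phi(u)$ whenever $u\le u'$;*
2. *$\mu^r(\varphi\circ\tau_{p,j})\ge\mu^r\varphi-\Delta$ for all $p,j$.*

*Put $\psi=\psi_\varphi$, and let $\bar\psi_b$ be its mean on $(0,b)$. Then for $0<b\le1$,*

$$a(b):=\frac1b\int_0^b|\psi-\bar\psi_b|\le C\big(\Delta+(rb)^{-3/5}\big).$$

*Proof.* The claim is trivial if $rb\le32$. Otherwise set

$$\eta=b(rb)^{-1/5},\qquad\kappa=(rb)^{-3/5},\qquad\Psi=\psi_\Phi.$$

Then $1/r<\eta<b/2$ and $\sqrt{\eta/r}=b\kappa$. By Cauchy–Schwarz, every measurable set $E$ satisfies

$$\int_E|\psi|\le\sqrt{|E|/r},\qquad\int_E|\Psi|\le\sqrt{|E|/r}.\tag{8}$$

Fix $y\in(\eta,b-\eta)$. Put $i=\lceil rb\rceil$ and $j=\lceil ry\rceil\le r-1$. Let $W$ consist of $r-1$ independent uniforms, with order statistics $W_1<\dots<W_{r-1}$, and set $W_r=1$. Define

$$X=\int_0^{W_i}[\varphi(W_j,W)-\varphi(u,W)]\,du,\qquad X'=\int_0^b[\varphi(y,W)-\varphi(u,W)]\,du.$$

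An additional uniform point has rank at most $i$ exactly when it lies below $W_i$. By symmetry and assumption 2,

$$r\,\mathbb EX=\sum_{p\le i}\mu^r(\varphi\circ\tau_{p,j}-\varphi)\ge-i\Delta.$$

Also $\mathbb EX'=b(\psi(y)-\bar\psi_b)$. Since $i\le2rb$,

$$\bar\psi_b-\psi(y)\le2\Delta+\mathbb E|X-X'|/b.\tag{9}$$

The order statistic $W_l$ has mean $l/r$ and variance at most $l/r^2$. So $\mathbb E(W_i-b)^2$ and $\mathbb E(W_j-y)^2$ are at most $2b/r$. The event

$$\mathcal G=\{|W_i-b|\le\eta,\ |W_j-y|\le\eta\}$$

therefore fails with probability at most $4b/(r\eta^2)=4\kappa$. We always have $|X-X'|\le2b+|W_i-b|$. Hence

$$\mathbb E[|X-X'|;\mathcal G^c]\le8b\kappa+\sqrt{8b\kappa/r}\le Cb\kappa.$$

Next write

$$X-X'=W_i[\varphi(W_j,W)-\varphi(y,W)]+\int_b^{W_i}[\varphi(y,W)-\varphi(u,W)]\,du.$$

On $\mathcal G$, assumption 1 bounds its absolute value by

$$2b[\Phi(y+\eta,W)-\Phi(y-\eta,W)]+\int_{(b-\eta,b+\eta)\cap(0,1)}|\Phi(y,W)-\Phi(u,W)|\,du.$$

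Monotonicity gives $\mathbb E|\Phi(y,W)-\Phi(u,W)|=|\Psi(y)-\Psi(u)|$. Substituting into (9) and using (8),

$$(\bar\psi_b-\psi(y))_+\le2\Delta+C\kappa+2[\Psi(y+\eta)-\Psi(y-\eta)]+\frac{2\eta}b|\Psi(y)|.$$

Integrate over $y\in(\eta,b-\eta)$. The bracket integrates to $\int_{b-2\eta}^b\Psi-\int_0^{2\eta}\Psi$, which is at most $Cb\kappa$ by (8). The last term contributes at most $(2\eta/b)\sqrt{b/r}\le2b\kappa$.

The omitted part of $(0,b)$ has length $2\eta$. There, (8) bounds the integral of $|\bar\psi_b-\psi|$ by $2\eta/\sqrt{rb}+\sqrt{2\eta/r}\le Cb\kappa$. Altogether,

$$\int_0^b(\bar\psi_b-\psi)_+\le Cb(\Delta+\kappa).$$

The positive and negative parts of $\bar\psi_b-\psi$ have equal integrals on $(0,b)$, which proves the lemma. ∎

### A.4 Proof of Lemma 2

Fix $\delta\in\mathcal D$. Let $\Lambda(e)$ be the supremum defining $\omega(\delta)$, restricted to chains ending at $e$. It is symmetric and takes values in $[0,s]$. Extending a chain by one step shows that

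$$|\ell_\delta(e')-\ell_\delta(e)|\le\Lambda(e')-\Lambda(e)\qquad(e\le e').$$

With $Q$ applied coordinatewise, define

$$\varphi=\frac{\ell_\delta\circ Q}{2s},\qquad\Phi=\frac{\Lambda\circ Q}{2s},\qquad\Delta=\frac{R(\delta)-\inf_{\mathcal D}R}{2s}.$$

Both $\Phi$ and $\Phi+\varphi$ belong to $\mathcal M_r$. Hence $\psi=\psi_\varphi$ satisfies (5) with $n=r$, and Lemma 10 gives

$$\frac{|R_A(\delta)-R(\delta)|}{2s}\le\Big|\int\psi\,dH_{[r]}\Big|+2Z'.\tag{10}$$

The family $\mathcal D$ is closed and $Q$ commutes with each $\tau_{p,j}$, so Lemma 11 applies. We have $\bar\psi_1=0$ and $|\bar\psi_{b/2}-\bar\psi_b|\le2a(b)$. Summing over dyadic values of $b$ gives, for $j\ge1$,

$$\operatorname{avg}_{(0,2^{-j})}|\psi|\le C\big(j\Delta+(r2^{-j})^{-3/5}\big).$$

Together with (5) and $r\le k$, this shows that the $r$-block $B_j$ satisfies

$$\sqrt{r|B_j|}\,\operatorname{avg}_{B_j}|\psi|\le C\min\{1,\alpha_j\},\qquad\alpha_j=(r2^{-j})^{-1/10}+j2^{-j/2}\sqrt k\,\Delta.$$

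Apply both bounds of Lemma 9 with $N=\lceil1/\alpha_j\rceil\le k$. This yields

$$\Big|\int_{B_j}\psi\,dH_{[r]}\Big|\le CY_{B_j}\alpha_j^{1/4}/\sqrt k.$$

The reflected blocks obey the same bound. Indeed, reflection permutes the deletion and duplication operations, so $\varphi(\mathbf 1-u)$ and $1-\Phi(\mathbf 1-u)$ also satisfy the assumptions of Lemma 11.

Since $r2^{-J}\ge1/2$, the sums $\sum_{j\le J}(r2^{-j})^{-1/40}$ and $\sum_j(j2^{-j/2})^{1/4}$ are bounded by absolute constants. Summing over blocks therefore gives variables $Y',Y''\ge0$ with second moments at most $C$ such that

$$\Big|\int\psi\,dH_{[r]}\Big|\le\frac{Y'+Y''(\sqrt k\,\Delta)^{1/4}}{\sqrt k}\le\frac\Delta4+\frac{Y'+(Y'')^{4/3}}{\sqrt k}.$$

The last step is Young's inequality. The variables $Y'$ and $Y''$ are fixed weighted sums of the $Y_B$. Like $Z'$, they do not depend on the prior, the loss, $s$, $\mathcal D$ or $\delta$.

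Substituting into (10) proves the inequality of Lemma 2 with

$$Z_A=4Z'+2\big(Y'+(Y'')^{4/3}\big)/\sqrt k.$$

Since $k^{-2/3}\log^4k\le Ck^{-1/2}$, we have $\mathbb EZ_A\le C/\sqrt k$. ∎
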